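# Self-enforcing leader allocation in fleets of perfectly selfish UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much of the fuel saving of formation flight is available to unmanned aerial vehicles (UAVs) that are perfectly selfish, make no payments, and may individually leave at any moment. A pair on a fixed heading is known to need a positive tolerance for forgone gains. We remove this tolerance for fleets of any size with arbitrary origins and targets. Suppose that switching positions is free, that the total consumption of a formation does not depend on its order, and that UAVs at the rear do not help those ahead. Then, in any geodesic space, the fuel of every route plan can be matched, up to an arbitrarily small excess, by a publicly randomized schedule that no UAV ever wants to leave. Every core division of the optimal cost can be approximated in the same way. We also treat deterministic schedules in Euclidean space when followers burn a fraction $\gamma$ of the leader's fuel. These lose at most a factor $\gamma^{-1/2}$, and at most an additive term governed by the spread of the targets rather than the length of the trips. The loss vanishes for a common target. For pairs, we determine the deterministic optimum exactly.

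*Key words:* formation flight, noncooperative agents, self-enforcing protocols, core, price of stability

## 1 Introduction

This paper studies fleets of UAVs that can save fuel by flying in one another's wake. The saving goes to the followers, so someone must be persuaded to lead. Richert and Cortés [2013] proposed to repay the leader by exchanging the lead. They required that no UAV ever gain more than a tolerance $\epsilon$ by flying straight to its target, and solved the resulting problem for two UAVs on a fixed heading. They observed that for $\epsilon=0$ no formation is flown, because nobody accepts the last turn. They named larger formations, obstacles, and bargaining as open directions. One question underlies all of these: can leader allocation alone make a selfish fleet as efficient as a centrally commanded one?

*Literature review.* Formation creation among several aircraft is studied by Ribichini and Frazzoli [2003]. In vehicle platooning, stable sharing of the savings is usually obtained through transfers [Sun and Yin, 2019, Bouchery et al., 2022]. Rotation of the lead has been studied for fairness [Yedidsion et al., 2021] and energy balancing [Chen and Hall, 2026], with routes and exit points fixed. Li and Chen [2026] study voluntary joining without transfers, and note that willingness to join does not establish willingness to stay.

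In network design games, an efficient solution can be turned into an equilibrium by splitting edge costs, for single-source instances and certain other classes [Anshelevich et al., 2008, Harks et al., 2018]. We borrow the viewpoint of such reductions. Those games allow richer deviations than ours, but they are played once and with binding payments. Splitting an unenforced exchange into small steps is studied by Sandholm and Lesser [1995] and, with a tolerance, by Martin and Schlag [2020]. Shrinking installments with no known last round come from Pitchford and Snyder [2004], and Section 4 adapts that two-party idea. In a fleet, the additional difficulty is that a UAV can be repaid only by its current companions, only at a bounded rate, and only while its alternative of leaving keeps changing.

*Statement of contributions.* We assume that all data are commonly known and that UAVs deviate individually. Switching is free unless stated otherwise.

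1. Under the aerodynamic conditions in the abstract, the fuel burden of a plan can be shared so that nobody wants to leave whenever sending UAVs away early would not lower the total fuel (Theorem 3.1). Every optimal plan passes this test.
2. With a public coin, perfectly selfish fleets therefore come arbitrarily close to the centralized optimum, and to any core division of it, with a finite expected number of switches (Theorem 4.1 and Corollary 4.2). Obstacles are allowed. For identical UAVs with increasing concave formation costs and a positive saving for pairs, our condition on wake interactions is also necessary (Proposition 4.4).
3. In the single-leader cost model of Richert and Cortés, deterministic schedules lose nothing for a common target. In Euclidean space they lose a bounded amount for arbitrary targets (Theorem 5.3). They remain self-enforcing when dropping into a wake has a small enough cost (Corollary 5.4). For Euclidean pairs we find the exact optimum (Theorem 5.5).

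To our knowledge, these are the first efficiency guarantees for perfectly selfish fleets that can neither pay nor commit. Our constructions accept any route plan as input. Finding an optimal one is a separate problem, which is NP-hard on networks [Larsson et al., 2015].

*Organization.* Section 2 gives the model and Section 3 the sharing theorem. Sections 4 and 5 treat randomized and deterministic schedules, respectively. Section 6 concludes.

## 2 Problem setup

This section defines formations, route plans, and the incentive to stay. The fleet is $N=\{1,\dots,n\}$. It moves in a metric space $(X,d)$ in which any two points are joined by a shortest path. Examples are Euclidean space, airspace with obstacles, and a network of airways. UAV $i$ has origin $o_i$ and target $a_i$. For a vector $c$ and a set $S$ of indices, we write $c(S)=\sum_{i\in S}c_i$.

### 2.1 Formations and seatings

Each nonempty $F\subseteq N$ has a finite nonempty set $\mathcal A(F)\subset(0,1]^F$ of *seatings*. Under seating $c$, UAV $i$ burns $c_i$ per unit distance. All seatings of $F$ have the same total $C(F)$, and $C(\emptyset)=0$. Except in Proposition 4.4, we assume the following wake condition.

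**(W)** For every ordering of $F$, some $c\in\mathcal A(F)$ satisfies $c(S)\ge C(S)$ for all initial segments $S$ of the ordering.

In words, the UAVs can line up in any order, and those at the rear do not reduce the consumption of those ahead.

The main example is the *single-leader model* of Richert and Cortés [2013]. Any one member leads at cost $1$ and the others follow at cost $\gamma\in(0,1)$, so that $C(F)=1-\gamma+\gamma|F|$.

Condition (W) also holds for identical UAVs whose consumption depends only on their rank in line. It holds for different UAVs with solo or leading costs $\alpha_i$ and following costs $\beta_i<\alpha_i$, if the fuel of $i$ is measured in units proportional to $\alpha_i-\beta_i$. In that case, total fuel means the corresponding weighted sum.

### 2.2 Route plans and release times

A *route plan* $P$ consists of continuous trajectories $x_i:[0,T]\to X$ from $o_i$ to $a_i$, a division of $[0,T]$ into finitely many *stages*, and a partition of $N$ into formations on each stage. During a stage, the members of a formation $F$ share a position, which moves along a shortest path at a constant speed $v_F\in[0,1]$. We write $v_i$ for the speed of $i$. The plan burns

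$$\mathtt{fuel}(P)=\int_0^T\sum_F C(F)\,v_F\,ds .$$

For $S\subseteq N$, let $V(S)$ be the infimum of the fuel over all route plans of the subfleet $S$, with $V(\emptyset)=0$. Thus $V(N)$ is the centralized optimum.

Fix $P$. Given *release times* $\tau\in[0,T]^n$, UAV $i$ follows $P$ until $\tau_i$ and then flies alone along a shortest path to $a_i$. At time $s$, a formation $F$ is *reduced* to $\{i\in F:\tau_i>s\}$. Define

$$D_i(t)=C(\{i\})\,d(x_i(t),a_i),\qquad K(\tau)=\int_0^T\sum_F C(\{i\in F:\tau_i>s\})\,v_F\,ds .$$

The releases produce another route plan, whose fuel is

$$J(\tau)=K(\tau)+\sum_i D_i(\tau_i).$$

Each $D_i$ is $1$-Lipschitz, $K$ is continuous, and $J(T,\dots,T)=\mathtt{fuel}(P)$. Inequalities between vectors of times are componentwise.

### 2.3 Problem statement

An *allocation* $c(\cdot)$ gives each reduced formation a seating at each time, with finitely many switches. A *relaxed allocation* gives each reduced formation $G$ a point in the convex hull of $\mathcal A(G)$, measurably in time. In either case the fleet burns $J(\tau)$. The *slack* of $i$ at time $t\le\tau_i$ is

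$$z_i(t)=D_i(t)-D_i(\tau_i)-\int_t^{\tau_i}c_iv_i\,ds. \tag{1}$$

This is what $i$ would lose by breaking away at time $t$. Its total fuel is $D_i(0)-z_i(0)$.

A *schedule* is a triple $(P,\tau,c)$ in which $c$ is an allocation. It is *self-enforcing* if $z_i(t)\ge0$ for all $i$ and all $t\le\tau_i$. The cooperation constraint of Richert and Cortés [2013] is $z_i\ge-\epsilon$, so ours is their perfectly selfish case.

In a *randomized schedule*, coins are tossed publicly at prescribed times. Releases and seatings at time $t$ depend only on the tosses up to $t$, and almost every outcome is a schedule. It is self-enforcing if, whenever $i$ is still unreleased at $t$, the expectation of $z_i(t)$ given the tosses up to $t$ is nonnegative.

Our problem is to compare the fuel of self-enforcing schedules with $V(N)$.

**Remark 2.1 (Deviations).** As in the pair model, a formation needs the consent of its members. If all UAVs fly alone after any deviation, then the best a deviator can do at time $t$ is to burn a further $D_i(t)$. Nonnegative slack therefore also deters a UAV from refusing its turn or seeking another formation. •

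## 3 The structure of enforceable plans

This section gives a condition under which the consumption of the formations can be divided so as to respect a budget for every UAV at every time.

### 3.1 Sharing fuel under budgets

**Theorem 3.1 (Budgets can be met).** *Fix $P$ and $\tau$. Let $B_i:[0,\tau_i]\to\mathbb R\cup\{+\infty\}$ satisfy $B_i(\tau_i)=0$. If*

$$K(\tau)-K(t)\le\sum_iB_i(t_i)\qquad\text{for all } t\le\tau, \tag{2}$$

*then some relaxed allocation satisfies*

$$\int_r^{\tau_i}c_iv_i\,ds\le B_i(r)\qquad\text{for all } i \text{ and all } r\le\tau_i. \tag{3}$$

*In the single-leader model, the converse also holds.*

*Proof.* Set $c_i=0$ after $\tau_i$. The relaxed allocations then form a bounded, closed, convex subset of $L^2([0,T];\mathbb R^n)$, which is weakly compact. Each constraint in (3) is weakly closed. It therefore suffices to satisfy any finite family of constraints $(i,r)$ with $r<\tau_i$ and $B_i(r)<\infty$.

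Suppose that some such family is infeasible. Separation in finite dimensions gives weights $\mu_{i,r}\ge0$ such that every relaxed allocation satisfies

$$\sum_{i,r}\mu_{i,r}\Big(\int_r^{\tau_i}c_iv_i\,ds-B_i(r)\Big)>0. \tag{4}$$

We contradict (4) by a greedy choice in the manner of Edmonds [1970]. Let $\Lambda_i(s)=\sum_{r\le s}\mu_{i,r}$. At each time $s$, order each reduced formation $G$ by nondecreasing $\Lambda_i(s)$, and use the seating that (W) provides for this order.

For $\lambda>0$, let $t_i(\lambda)$ be the first time at which $\Lambda_i\ge\lambda$, or $\tau_i$ if there is none. At time $s$, the set

$$S=\{i\in G:t_i(\lambda)>s\}=\{i\in G:\Lambda_i(s)<\lambda\}$$

is an initial segment of $G$. Hence $c(G\setminus S)\le C(G)-C(S)$. Multiply by the speed, sum over the formations, and integrate over $s$. Using (2), we get

$$\sum_i\int_{t_i(\lambda)}^{\tau_i}c_iv_i\,ds\le K(\tau)-K(t(\lambda))\le\sum_iB_i(t_i(\lambda)).$$

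In the two outer sums, the terms with $t_i(\lambda)=\tau_i$ vanish. For $r<\tau_i$, the set $\{\lambda:t_i(\lambda)=r\}$ has length $\mu_{i,r}$. Integrating over $\lambda$ therefore contradicts (4).

For the converse, every single-leader seating of $G$ has $c(S)\le C(S)$ for all $S\subseteq G$. Thus $c(G\setminus S)\ge C(G)-C(S)$, also for convex combinations. Integration gives $K(\tau)-K(t)\le\sum_i\int_{t_i}^{\tau_i}c_iv_i\,ds$, so (3) implies (2). □

For $B_i(r)=D_i(r)-D_i(\tau_i)$, condition (2) says that $J(\tau)\le J(t)$ for all $t\le\tau$. Condition (3) says that all slacks are nonnegative. Efficiency of the plan thus supplies the individual incentives. We also need a strict version.

**Lemma 3.2 (Strict budgets).** *Let $f_i:[0,\tau_i]\to\mathbb R$ be continuous. Suppose that $\tau$ is the unique minimizer of $K(t)+\sum_if_i(t_i)$ over $t\le\tau$. Then some relaxed allocation satisfies*

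$$\int_r^{\tau_i}c_iv_i\,ds<f_i(r)-f_i(\tau_i)\qquad\text{for all } i\text{ and all } r<\tau_i .$$

*Proof.* Let $H(t)$ be the excess of $K(t)+\sum_i f_i(t_i)$ over its minimum, and let

$$\varphi_i(r)=\tfrac1n\min\{H(t):t\le\tau,\ t_i=r\}.$$

Then $\varphi_i(\tau_i)=0$, and $\varphi_i(r)>0$ for $r<\tau_i$ by compactness. Since $\sum_i\varphi_i(t_i)\le H(t)$, the budgets $B_i(r)=f_i(r)-f_i(\tau_i)-\varphi_i(r)$ satisfy (2). □

### 3.2 From relaxed allocations to allocations

A *cell* is a closed interval whose interior contains no stage boundary and no release time.

**Lemma 3.3 (Taking turns).** *On a cell, a relaxed allocation can be replaced by one in which each reduced formation $G$ uses at most $|G|$ seatings in succession. No slack changes outside the interior of the cell. Inside it, each slack changes by at most the length of the cell.*

*Proof.* The average over the cell of the vector assigned to $G$ lies in the convex hull of $\mathcal A(G)$, which has dimension at most $|G|-1$. By Carathéodory's theorem, this average is a convex combination of at most $|G|$ seatings. Use them for the corresponding fractions of the cell. Speeds are constant on the cell, so each UAV burns the same amount there as before. The last claim follows from $0\le c_iv_i\le1$. □

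This already settles the case in which UAVs can leave only at certain points, such as the junctions of a network.

**Corollary 3.4 (Finitely many exits).** *Let $P$ be a route plan, and let $E_i\subset[0,T]$ be finite sets containing $0$ and $T$. Some schedule with $\tau_i\in E_i$ burns at most $\mathtt{fuel}(P)$ and has $z_i\ge0$ on $E_i\cap[0,\tau_i]$ for all $i$. In the single-leader model, it can be computed by two linear programs of size polynomial in $n$, the number of stages, and $\sum_i|E_i|$.*

*Proof.* Let $\tau$ minimize $J$ over $\prod_iE_i$. Apply Theorem 3.1 with $B_i(r)=D_i(r)-D_i(\tau_i)$ on $E_i$ and $B_i=+\infty$ elsewhere. Then apply Lemma 3.3 to the cells cut out by the exit times and stage boundaries.

To compute $\tau$, let $\xi_{i,k}$ indicate that $i$ is unreleased in cell $k$, and let $\omega_{F,k}$ indicate that some member of $F$ is. Then $J$ is affine in these variables, with nonnegative coefficients on $\omega$. The constraints are

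$$0\le\xi_{i,k+1}\le\xi_{i,k}\le\omega_{F,k}\le1\qquad(i\in F),$$

with $\xi_{i,k+1}=\xi_{i,k}$ where $i$ has no exit. Each constraint bounds one variable or compares two, so the system is totally unimodular and has an integral optimal vertex. A second linear program finds the lead shares in each cell. □

Slacks are $2$-Lipschitz. Exit times spaced at most $\epsilon$ apart therefore give $z_i\ge-\epsilon$ at all times. Hence, for any $\epsilon>0$, an $\epsilon$-cooperative fleet can match every route plan.

## 4 Selfish fleets under random release

This section removes the tolerance. The difficulty is the last turn, and we resolve it by ensuring that no turn is known in advance to be the last.

### 4.1 Attaining the centralized optimum

**Theorem 4.1 (Every plan can be made self-enforcing).** *Let $P$ be a route plan. Let $\pi\in(\mathbb R\cup\{+\infty\})^n$ satisfy*

$$\pi(S)+V(N\setminus S)\ge\mathtt{fuel}(P)\qquad\text{for all nonempty }S\subseteq N. \tag{5}$$

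*For every $\delta>0$, there is a self-enforcing randomized schedule on $P$ with a finite expected number of switches such that, almost surely, the fleet burns at most $\mathtt{fuel}(P)+\delta$ and each UAV $i$ burns at most $\pi_i+\delta$.*

Condition (5) always holds if every $\pi_i=+\infty$.

*Proof.* Choose $\eta\in(0,1)$ so that $\beta:=n\eta T\le\delta/2$.

*Step 1: a relaxed allocation with a margin.* Let $\tau$ minimize $J(t)+\eta\sum_it_i$ over $[0,T]^n$. Then

$$J(\tau)+\eta\sum_i\tau_i\le\mathtt{fuel}(P)+\beta. \tag{6}$$

Set $B_i(r)=D_i(r)-D_i(\tau_i)-\eta(\tau_i-r)$. When $\tau_i>0$, lower $B_i(0)$ to $\pi_i+\beta-D_i(\tau_i)$ if that is smaller.

To check (2) at $t\le\tau$, let $S$ be the set of $i$ for which $t_i=0$ and $B_i(0)$ was lowered. If $S$ is empty, (2) is the minimality of $\tau$. Otherwise, $K(t)+\sum_{i\notin S}D_i(t_i)$ is the fuel of a route plan for $N\setminus S$. Therefore, by (5) and (6),

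$$\sum_iB_i(t_i)+K(t)-K(\tau)\ge V(N\setminus S)+\pi(S)+\beta-J(\tau)-\eta\sum_i\tau_i\ge0 .$$

Theorem 3.1 now gives a relaxed allocation with $z_i(r)\ge\eta(\tau_i-r)$, in which every $i$ with $\tau_i>0$ burns at most $\pi_i+\beta$. The same bound holds when $\tau_i=0$, because then

$$D_i(0)+V(N\setminus\{i\})\le J(\tau)\le\pi_i+V(N\setminus\{i\})+\beta .$$

If all $\tau_i$ vanish, we are done.

*Step 2: infinitely many turns.* Let $\theta_1<\dots<\theta_q$ be the distinct positive release times, and let $\theta_0=0$. Divide $[\theta_{k-1},\theta_k)$ at the stage boundaries and at the times

$$\theta_k-(1+\eta/2)^{-j}(\theta_k-\theta_{k-1}),\qquad j=1,2,\dots$$

Each resulting cell $[a,b]$ has length at most $\frac\eta2(\theta_k-b)$. Apply Lemma 3.3 to every cell. We obtain seatings $\bar c$ whose switches accumulate only at the times $\theta_k$. Their slacks satisfy

$$\tfrac\eta2(\tau_i-r)\le\bar z_i(r)\le\tau_i-r, \tag{7}$$

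where the upper bound holds because $D_i$ is $1$-Lipschitz.

*Step 3: random release.* Put

$$g=\min_k(\theta_k-\theta_{k-1}),\qquad h=\frac{\eta g}{4n},\qquad p=\frac\eta8 .$$

For each $k$, toss independent coins with heads probability $p$ at the times $\theta_k-2^{-j}h$, $j=0,1,\dots$, until the first head. Let $\rho_k$ be the time of that head. At $\rho_k$, release all UAVs with $\tau_i=\theta_k$. On $[\rho_k,\theta_k)$, give each remaining reduced formation an arbitrary fixed seating. At all other times, use $\bar c$.

Let $\tau_i=\theta_k$, and suppose that $i$ is unreleased at time $r$. Before its release, its seat differs from $\bar c$ only on the intervals $[\rho_l,\theta_l)$ with $l<k$. Each of these has length at most $h$. Its realized slack thus satisfies

$$z_i(r)\ge\bar z_i(r)-\bar z_i(\rho_k)-h\,\big|\{l<k:\theta_l>r\}\big| . \tag{8}$$

If the set in (8) is nonempty, then $\theta_k-r\ge g$. The last term is therefore at most $\frac\eta4(\theta_k-r)$ in size.

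Given the tosses up to $r$, each later toss time of series $k$ equals $\rho_k$ with probability at most $p$. The distances from these times to $\theta_k$ sum to at most $2(\theta_k-r)$. By (7), the conditional expectation of $\bar z_i(\rho_k)$ is at most $2p(\theta_k-r)=\frac\eta4(\theta_k-r)$. Since $\bar z_i(r)\ge\frac\eta2(\theta_k-r)$, the conditional expectation of $z_i(r)$ is nonnegative. The randomized schedule is thus self-enforcing.

Taking $r=0$ in (8) shows that each UAV burns at most $nh\le\eta T/4$ more than in Step 1. Together with (6), this gives both fuel bounds.

Finally, suppose that series $k$ ends at toss $j_k$. Then $O(1+j_k)$ cells meet $[\theta_{k-1},\rho_k]$, with a constant independent of the tosses. Each $j_k$ is geometrically distributed, so the expected number of switches is finite. □

The theorem also shows that leader allocation can deliver the outcome of bargaining over the savings. For $e\ge0$, the *$e$-core* consists of the vectors $\pi\in\mathbb R^n$ with $\pi(N)=V(N)$ and $\pi(S)\le V(S)+e$ for all $S\subseteq N$. The *core* is the case $e=0$. It may be empty.

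**Corollary 4.2 (Leader allocation replaces payments).** *The infimum of the expected fuel over self-enforcing randomized schedules is $V(N)$. If $\pi$ is in the $e$-core and $\delta>0$, then under some such schedule the fleet almost surely burns at most $V(N)+\delta$, and each UAV $i$ burns at most $\pi_i+e+\delta$.*

*Proof.* Every outcome burns at least $V(N)$. Choose $P$ with $\mathtt{fuel}(P)\le V(N)+\delta/2$, and apply Theorem 4.1 with $\delta/2$. Infinite bounds give the first claim. For the second, the bounds $\pi_i+e+\delta/2$ satisfy (5), because $V(N\setminus S)\ge\pi(N\setminus S)-e$. □

**Remark 4.3 (Computation).** For the single-leader model in Euclidean space, and with all $\pi_i=+\infty$, Step 1 reduces to linear programming. Divide each stage into $M$ equal cells. Let $\tilde D_i$ be the continuous piecewise affine function that vanishes at $T$ and whose slope on each cell is the left derivative of $D_i$ at the right end of that cell. Since $D_i$ is convex and $1$-Lipschitz on each stage, $D_i-\tilde D_i$ is nonincreasing, with values in $[0,2T/M]$.

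Solve the two programs of Corollary 3.4 on this grid, with $\tilde D_i(r)+\eta r$ in place of $D_i(r)$. The resulting relaxed allocation is constant on cells. It meets its budgets at the grid times, and hence at all times by linearity. The true slacks are therefore at least $\eta(\tau_i-r)$, and the fuel bound grows by at most $2nT/M$. Steps 2 and 3 are explicit. •

### 4.2 Necessity of the wake condition

Consider identical UAVs. A formation of size $k$ has seat costs $1\ge c_{k,1}\ge\dots\ge c_{k,k}>0$, which may be assigned in any way. Let $C_k$ be their sum, with $C_0=0$ and $C_1=1$. Condition (W) becomes

$$c_{k,1}+\dots+c_{k,m}\ge C_m\qquad(1\le m<k). \tag{9}$$

**Proposition 4.4 (The wake condition is sharp).** *Suppose that $k\mapsto C_k$ is strictly increasing and concave, and that $C_2<2$. If (9) fails for some $m<k$, then there is a network with $k$ UAVs on which the expected fuel of self-enforcing randomized schedules is bounded away from $V(N)$.*

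The proof is in the Appendix. Within this class of models, (W) therefore holds exactly when leader allocation can approach the centralized optimum on every instance.

## 5 Selfish fleets under deterministic release

This section uses the single-leader model and no randomization. Each formation now has a known last leader. Our remedy is to bend the last leg toward that leader's target, so that leading costs it nothing extra.

### 5.1 The last leader

Call $(P,\tau)$ *strict* if some relaxed allocation has $z_i>0$ on $[0,\tau_i)$ for every $i$. By Lemma 3.2, this holds whenever $J(t)>J(\tau)$ for all $t\le\tau$ with $t\neq\tau$.

A reduced formation $G$ flying just before a time $\theta>0$ is *terminal* if all its members are released at $\theta$. A member $i$ is *homing* if

$$D_i(r)-D_i(\theta)=v_G(\theta-r) \tag{10}$$

for all $r<\theta$ close to $\theta$. This means that $G$ is on a shortest path to $a_i$. In particular, $i$ is homing if $G$ ends at $a_i$.

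If $(P,\tau)$ is strict, every terminal formation has positive speed and at least two members. Otherwise, the slacks of its members would be nonpositive just before $\theta$.

**Proposition 5.1 (The last leader is the only obstruction).** *Let $(P,\tau)$ be strict. It admits a self-enforcing allocation if and only if every terminal formation has a homing member. In that case, the allocation can be chosen so that $z_i>0$ on $[0,s_i)$, where $s_i$ is the last time at which $i$ follows, or $0$ if it never does.*

*Proof.* Let $i$ be the last leader of a terminal formation $G$ under a self-enforcing allocation. For $r$ close to $\theta$, we have $z_i(r)=D_i(r)-D_i(\theta)-v_G(\theta-r)$. This is nonpositive by the triangle inequality. It is therefore zero, and $i$ is homing.

Conversely, choose a homing member in each terminal formation, and start from a relaxed allocation with positive slacks. Choose $h_0>0$ so small that the intervals $I_\theta=[\theta-h_0,\theta]$, for the distinct positive release times $\theta$, are disjoint cells on which the chosen members satisfy (10). Let $\mu>0$ be a lower bound for every $z_i$ on $[0,\tau_i-h_0]$. Put $h=\min\{h_0,\mu/(2n)\}$.

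On each *window* $[\theta-h,\theta]$, let each terminal formation be led by its chosen member. Let each other reduced formation be led by a member released after $\theta$. There are at most $n$ windows, so $z_i\ge\mu/2$ still holds on $[0,\tau_i-h_0]$.

On $I_{\tau_i}$, only the window ending at $\tau_i$ affects $z_i$. If $i$ is chosen, (10) gives

$$z_i(r)=\int_r^{\tau_i}(1-c_i)v_i\,ds\ge0\qquad(r\in I_{\tau_i}), \tag{11}$$

whatever the allocation. If $i$ is not chosen, it follows throughout that window. Its slack on $I_{\tau_i}$ has therefore not decreased.

Consequently, some $\mu'>0$ bounds $z_i$ from below on $[0,\tau_i-h_0]$ for chosen $i$, and on $[0,\tau_i-h]$ for all other $i$. Divide the time outside the windows into finitely many cells shorter than $\mu'$, and apply Lemma 3.3 to each. The slacks just listed stay positive, the slacks inside the windows do not change, and (11) still holds. The result is a self-enforcing allocation. The last claim holds because (11) is positive for $r<s_i$. □

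Suppose now that $X$ is Euclidean and that a terminal formation ends at a point $y$. For each member with $a_i\ne y$, let $e_i=(a_i-y)/|a_i-y|$.

**Lemma 5.2 (Bending the last leg).** *Let $X$ be Euclidean and let $(P,\tau)$ be strict. Suppose that each terminal formation either ends at the target of a member or has two members with $e_i\cdot e_j>\gamma$. Then some self-enforcing schedule burns at most $J(\tau)$.*

*Proof.* A formation of the first kind already has a homing member. For each other terminal formation, choose distinct members $i,j$ and a number $\gamma'$ with $\gamma<\gamma'<e_i\cdot e_j$. Postpone the release of $i$ and $j$, and let them continue together from $y$ in the direction $e_i$. Make this leg so short that it does not reach $a_i$ and that, along it, the distance to $a_j$ decreases at a rate greater than $\gamma'$.

Extend the relaxed allocation so that on this leg $j$ burns $\gamma'$ per unit distance and $i$ burns $1+\gamma-\gamma'<1$. Both slacks are then positive on the leg before its end. Their earlier slacks increase, and the total fuel decreases.

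The modified plan is strict. The old formation is no longer terminal, and the new terminal formation $\{i,j\}$ has the homing member $i$. After all these modifications, Proposition 5.1 applies. □

### 5.2 A guarantee for every fleet

Given $P$, let $\Delta_i$ be the largest distance from $a_i$ to the target of a UAV that ever shares a formation with $i$. Set $\Delta_i=0$ if $i$ always flies alone.

**Theorem 5.3 (Deterministic cooperation without tolerance).** *Let $P$ be any route plan in the single-leader model.*

*(i) If all UAVs have the same target, some self-enforcing schedule burns at most $\mathtt{fuel}(P)$.*

*(ii) If $X$ is Euclidean, some self-enforcing schedule burns at most*

$$\min\Big\{\frac{\mathtt{fuel}(P)}{\sqrt\gamma},\ \ \mathtt{fuel}(P)+\frac{\sqrt{1-\gamma}}{1+\sqrt\gamma}\sum_i\Delta_i\Big\}. \tag{12}$$

For comparison, flying alone guarantees only the factor $1/\gamma$.

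*Proof.* (i) Among the minimizers of $J$, choose $\tau$ with the least $\sum_i\tau_i$. Then $(P,\tau)$ is strict. Let each terminal formation $G$ continue along a shortest path to the common target, with equal lead shares in the relaxed allocation. On this leg each member burns $C(G)/|G|<1$ per unit distance. The plan therefore stays strict, and its fuel does not increase. All members of terminal formations are now homing, so Proposition 5.1 applies.

(ii) We choose the release times as if flying alone near one's target were cheaper than it is. Let $R_i=\Delta_i/\sqrt{1-\gamma}$, and define

$$\psi_i(r)=r-(1-\sqrt\gamma)\min\{r,R_i\},\qquad \hat J(t)=K(t)+\sum_i\psi_i(D_i(t_i)).$$

Among the minimizers of $\hat J$, choose $\tau$ with the least $\sum_i\tau_i$. Then $\hat J(\tau)\le\hat J(T,\dots,T)=\mathtt{fuel}(P)$. Moreover,

$$\sqrt\gamma\,J\le\hat J\qquad\text{and}\qquad J\le\hat J+(1-\sqrt\gamma)\sum_iR_i .$$

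Since $(1-\sqrt\gamma)/\sqrt{1-\gamma}=\sqrt{1-\gamma}/(1+\sqrt\gamma)$, it follows that $J(\tau)$ is at most (12).

Lemma 3.2 gives a relaxed allocation with

$$0\le\int_r^{\tau_i}c_iv_i\,ds<\psi_i(D_i(r))-\psi_i(D_i(\tau_i))\qquad(r<\tau_i). \tag{13}$$

Each $\psi_i$ is increasing and $1$-Lipschitz. The right side of (13), being positive, is therefore at most $D_i(r)-D_i(\tau_i)$. Thus $(P,\tau)$ is strict.

It remains to verify the hypothesis of Lemma 5.2. Suppose that it fails for a terminal formation $G$ with $k\ge2$ members, which ends at $y$ at time $\theta$ with unit heading $u$. Then $r_i=|a_i-y|>0$ and $e_i\cdot e_j\le\gamma$ for all distinct $i,j\in G$. Hence

$$\Delta_i^2\ge|a_i-a_j|^2\ge r_i^2+r_j^2-2\gamma r_ir_j\ge(1-\gamma^2)r_i^2>(1-\gamma)r_i^2 .$$

So $r_i<R_i$, and $\psi_i(D_i(r))=\sqrt\gamma\,D_i(r)$ for $r$ close to $\theta$.

Sum (13) over $G$, divide by $v_G(\theta-r)$, and let $r\uparrow\theta$. This yields

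$$C(G)\le\sqrt\gamma\;u\cdot\sum_{i\in G}e_i\le\sqrt\gamma\,\sqrt{k+k(k-1)\gamma}=\sqrt{\gamma k\,C(G)} .$$

Thus $C(G)\le\gamma k$, which contradicts $C(G)=1-\gamma+\gamma k$. □

These schedules do not depend on switching being exactly free.

**Corollary 5.4 (Costly switching).** *Fix a schedule given by Theorem 5.3. Suppose that a UAV burns an extra amount $\sigma$ each time it starts to follow. For all sufficiently small $\sigma>0$, the schedule remains self-enforcing. If a UAV also burns $\sigma$ each time it stops following before its release, then for all sufficiently small $\sigma$ the tolerance $\epsilon=\sigma$ suffices.*

*Proof.* UAV $i$ starts to follow finitely often, and always before $s_i$. By Proposition 5.1, its slack has a positive minimum up to the last such time. For small $\sigma$, this minimum covers all these costs. In the second case, the same argument covers every cost except the one incurred at $s_i$. □

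### 5.3 The exact optimum for pairs

Let $n=2$ and let $X$ be Euclidean. Write $r_i(y)=|a_i-y|$ and $D(y)=r_1(y)+r_2(y)$, and define

$$Q(y)=r_1(y)^2+r_2(y)^2-2\gamma\,r_1(y)r_2(y),\qquad \mathcal R=\{y:Q(y)\ge|a_1-a_2|^2\}.$$

By the law of cosines, $\mathcal R$ consists of the targets and the points at which they subtend an angle of at most $\arccos\gamma$. Flying separately costs $J_0=|o_1-a_1|+|o_2-a_2|$. Meeting at $x$ and parting at $y$ costs

$$\Phi(x,y)=|o_1-x|+|o_2-x|+(1+\gamma)|x-y|+D(y).$$

**Theorem 5.5 (Optimal value for a selfish pair).** *The infimum of the fuel over all deterministic self-enforcing schedules, with arbitrary routes, is*

$$\min\Big\{J_0,\ \min_{x\in X,\ y\in\mathcal R}\Phi(x,y)\Big\}.$$

*Proof.* *Lower bound.* If the UAVs never move together, they burn at least $J_0$. Otherwise, let their joint motion first begin at $x$ and last end at $y$. Between these events, their combined fuel is at least $(1+\gamma)/2$ times the sum of the distances they fly. They therefore burn at least $\Phi(x,y)$ in total.

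No savings occur after $y$, so both slacks vanish there. Let UAV $1$, say, lead the last stretch, with unit heading $u$. If $y$ is not a target, nonnegative slacks just before $y$ require $u\cdot e_1\ge1$ and $u\cdot e_2\ge\gamma$. Hence $e_1\cdot e_2\ge\gamma$. In either case, $y\in\mathcal R$.

*Upper bound.* We first show that

$$D(x)>D(y)+(1+\gamma)|x-y|\quad\Longrightarrow\quad Q(x)>Q(y). \tag{14}$$

Put $\ell=|x-y|$ and $p_i=r_i(x)-r_i(y)\le\ell$. The hypothesis says that $p_1+p_2>(1+\gamma)\ell$. Thus $\ell>0$, $p_1>\gamma\ell\ge\gamma p_2$, and likewise $p_2>\gamma p_1$. Now (14) follows from the identity

$$Q(x)-Q(y)=(r_1(x)+r_1(y))(p_1-\gamma p_2)+(r_2(x)+r_2(y))(p_2-\gamma p_1).$$

Flying separately is self-enforcing, so suppose that $\min\Phi<J_0$. Among the minimizers, which form a nonempty compact set, choose $(x,y)$ with the least $|x-y|$. Since $\Phi(x,x)\ge J_0>\Phi(x,y)$, (14) gives $Q(x)>|a_1-a_2|^2$.

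No point $y'\in[x,y)$ has $Q(y')=|a_1-a_2|^2$. Indeed, such a point lies in $\mathcal R$ and has $Q(y')\le Q(y)$. By (14), it would satisfy $\Phi(x,y')\le\Phi(x,y)$, contradicting the choice of $(x,y)$. Hence $Q>|a_1-a_2|^2$ on $[x,y)$. By the same choice, $y$ is the only minimizer of $\Phi(x,\cdot)$ on the segment. By convexity, $\Phi(x,\cdot)$ strictly decreases along it.

Take $y'\in(x,y)$ with $\Phi(x,y')<J_0$. Let the UAVs fly separately to $x$ and together to $y'$, where both are released. Call these release times $\tau$.

Let $t\le\tau$ with $t\ne\tau$, and put $t_0=\min\{t_1,t_2\}$. The triangle inequality gives $J(t)\ge J(t_0,t_0)$. The latter is at least $J_0$ if $t_0$ precedes the meeting. Otherwise it equals $\Phi(x,y'')$ for some $y''\in[x,y')$. In both cases $J(t)>J(\tau)$, so the plan is strict.

Since $Q(y')>|a_1-a_2|^2$, the point $y'$ is not a target and $e_1\cdot e_2>\gamma$ there. Lemma 5.2 gives a self-enforcing schedule that burns at most $\Phi(x,y')$. Finally, let $y'\to y$. □

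**Remark 5.6 (Randomization is needed in general).** Take a common origin $o$ and two targets at unit distance from it that subtend the angle $\arccos\gamma$. For $y\in\mathcal R$ we have $Q(o)\le Q(y)$. By (14),

$$\Phi(x,y)\ge(1+\gamma)|o-y|+D(y)\ge D(o)=J_0 .$$

Deterministic self-enforcing schedules therefore save nothing.

Put $s=\sqrt{(1+\gamma)/2}$. The best joint flight along the bisector costs $2s^3+2(1-s^2)\sqrt{1+s^2}$. It saves

$$(1-\gamma)\,\frac{s^2/(1+s)^2}{s+\frac1{1+s}+\sqrt{1+s^2}}\ \ge\ \frac{1-\gamma}{18},$$

because the numerator exceeds $1/6$ and the denominator is less than $3$. Thus Corollary 4.2 fails without a coin. On this instance, the additive term in (12) is at most $2\sqrt2\,(1-\gamma)$. Its coefficient is therefore optimal up to an absolute factor, uniformly in $\gamma$. •

**Remark 5.7 (The example of Richert and Cortés).** Their simulations use $\gamma=0.5$, a common starting point at $0$, and targets $(100,10)$ and $(90,-20)$. Flying separately costs about $192.7$, and the centralized optimum is about $163.0$. On their fixed heading, selfish UAVs save nothing. The value in Theorem 5.5 is about $164.1$, with $y\approx(68.6,-6.2)$. Once the route may bend, perfectly selfish UAVs thus obtain about 96% of the largest possible saving without randomization. •

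## 6 Conclusions

Under the wake condition, with order-independent formation totals and free switching, leader allocation and a public coin bring a perfectly selfish fleet of any size arbitrarily close to the centralized optimum. They also approximate every core division of its cost. In the single-leader model, deterministic schedules lose nothing for a common target and a bounded amount in Euclidean space, and we have found their exact optimum for Euclidean pairs.

Several questions remain. Core stability here concerns bargaining before departure, and we have not treated joint deviations in flight or privately known targets. The randomized construction relies on free switching. The exact deterministic optimum for three or more UAVs is also open.

## A Appendix

*Proof of Proposition 4.4.* Let $q=k-m$ and $s=c_{k,m+1}+\dots+c_{k,k}$. The failure of (9) gives $0<C_k-C_m<s\le q$. Choose $\zeta\in(0,1)$ with

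$$C_k-C_m<q\zeta<s,$$

and put $L=C_k+1$.

The network has vertices $o,a,b_1,\dots,b_q$. The edge $oa$ has length $1$, each edge $ab_j$ has length $L$, and each edge $ob_j$ has length $L+\zeta$. All $k$ UAVs start at $o$. Of these, $m$ have target $a$. The others form a set $U$ and have the distinct targets $b_1,\dots,b_q$. Flying together to $a$ and then separately costs $V^*=C_k+qL$.

Consider any schedule. For a point $x$ of an edge, let $f(x)$ be the sum of $C_{|G|}$ over all passages of formations $G$ through $x$, counting solo flights. The schedule burns $\int f$. Within each trajectory, choose a simple path from origin to target. The sequence $(C_j)$ is increasing and subadditive, so $f\ge C_j$ almost everywhere on an edge used by $j$ of these paths.

Suppose that one of the paths has some $b_j$ as an interior vertex. Then both edges at $b_j$ are used, as is at least one edge at every other $b_l$. The fuel is at least $(q+1)L=V^*+1$.

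Otherwise, let $j$ members of $U$ travel by way of $a$. The fuel is then at least

$$\phi(j)=C_{m+j}+qL+(q-j)\zeta .$$

The function $\phi$ is concave, and $\phi(0)>\phi(q)=V^*$. Hence $\phi(j)>V^*$ for all $j<q$.

It follows that $V(N)=V^*$. It also follows that there is $\kappa>0$ with this property: if the schedule's excess $\chi$ over $V^*$ is less than $\kappa$, then all $k$ paths use $oa$, and each member of $U$ uses its own edge $ab_j$.

Assume that $\chi<\kappa$. Concavity and $C_2<2C_1$ make $(C_j)$ strictly subadditive. There is thus a constant $\kappa'>0$, independent of the schedule, such that almost everywhere:

- on $oa$, either $f\ge C_k+\kappa'$, or all $k$ UAVs pass once together and $U$ burns at least $s$ per unit length;
- on $ab_j$, either $f\ge1+\kappa'$, or the UAV bound for $b_j$ passes alone and burns $1$ per unit length.

The first alternatives hold on a set of total length at most $\chi/\kappa'$. Therefore $U$ burns at least $s+qL-M\chi$, for a constant $M$ independent of the schedule. Enlarging $M$ makes this bound valid for $\chi\ge\kappa$ as well.

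In a self-enforcing randomized schedule, the constraints at time $0$ say that $U$ burns at most $q(L+\zeta)$ in expectation. Taking expectations in the previous bound gives

$$\mathbb E\chi\ge\frac{s-q\zeta}{M}>0 . \qquad\square$$
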